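# Sufficient but Unusable: Decoy Distributions for Shallow Multimodal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive pre-training produces approximately sufficient embeddings. On the joint generative hierarchical model (JGHM) of Oko, Lin, Cai and Mei, deep transformers can both compute these embeddings and generate from them. This paper studies what is lost when the networks are shallow. We show that every self-similar JGHM with $d$ tokens per modality has a *decoy*. This is a joint distribution with the same marginals, the same moments up to degree $d^c$, and nearly the same expectation of every two-layer network of size $\exp(d^c)$. Its mutual information is essentially that of an arbitrarily sparse survey of the hidden variables. Below the Kesten–Stigum threshold, the decoy is within a factor $1\pm d^{-c}$ of independence. In that regime, after the data are reweighted by such a factor, optimally trained two-layer diffusion and vision-language models ignore their prompt. This happens with an exactly sufficient embedding and exponentially small weight decay. At every noise level, the decoy bounds from below the alignment error of shallow generators and the sufficiency measure of shallow CLIP scores. For generic kernels, networks of constant width attain the latter bound.

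## 1 Introduction

Text-to-image and image-to-text systems are commonly built in two stages. A pair of encoders is trained with a contrastive loss, as in CLIP [RKH+21]. One encoder is then frozen, and its output conditions a generator for the other modality. The generator is usually one of the following:

- A *conditional diffusion model* (CDM), which learns to denoise an image given the text embedding.
- A *vision-language model* (VLM), which learns to predict the next token given the image embedding.

Oko, Lin, Cai and Mei [OLCM25] explained this pipeline through sufficiency. They proved that near-minimizers of the contrastive loss are approximately sufficient, so that an unrestricted generator loses little by seeing only the embedding. They also showed that transformers of depth $O(\log d)$ handle both stages on the JGHM, a pair of Markov trees with a common root. Their work leaves two questions open.

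1. *Does a generator use the information that a sufficient embedding gives it?* The existing guarantees concern either all measurable functions or networks deep enough to run belief propagation (BP).
2. *How much cross-modal information requires depth?* The authors expected two-layer encoders to suffer from the curse of dimensionality [OLCM25, Section 4.1], but gave no lower bound.

The first question is not settled by bounds on the correlation between a network and the root. A generative loss is a sum over $d$ coordinates, whereas the information shared by the two modalities is bounded. A small relative error in the loss can therefore exceed the whole signal.

In Section 3 we avoid relative errors by constructing a **decoy distribution**. It is a probability distribution on which shallow models have the same losses as on the data, although the information that requires depth has been removed.

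In Section 4 we apply information inequalities to the decoy. This proves **prompt neglect** for shallow CDMs and VLMs, so the first question has a negative answer. It also gives an **exact formula for the best sufficiency of shallow encoders** under generic kernels. A stretched-exponential curse of dimensionality occurs precisely when two fixed points of BP carry different information. Otherwise, constant width suffices.

## 2 Related literature

**Sufficiency and usable information.** Approximate sufficiency was introduced in [OLCM25] and developed in [LM25]. Xu et al. [XZS+20] defined the information usable by a restricted class of predictors. We bound quantities of this kind in a concrete multimodal model.

**Depth on trees.** Mossel [Mos16] proposed Markov trees as a model in which depth matters. The Kesten–Stigum threshold [KS66] governs reconstruction from very noisy leaves [JM04], and circuit lower bounds appear in [MMS20]. Language models with bounded context on such trees are studied in [GKM+26].

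The closest results are those of Koehler and Mossel [KM22] and Huang and Mossel [HM25]. The former prove lower bounds for polynomials and kernel regression when the second eigenvalue is zero. The latter prove that, below the threshold, polynomials of degree $d^c$ have vanishing $L^2$ correlation with the root. Our induction on the logarithm of the degree follows theirs, and they allow zero transition probabilities, which we do not. For positive kernels, our result goes further in three ways: (1) it produces a matching probability distribution, which is what generative losses require; (2) it covers networks with exponentially large width and weights; and (3) it applies above the threshold, with a generically optimal constant. Exact low-degree risks are known for the spiked Wigner model [MW25, FJSW26].

**Surveys and proof tools.** Sparse side information on trees was studied in [KMS16, ACGP21, YP22, GP23]. Lemma 2 is a version of the pinning argument of [Mon08]. Lemma 4 uses the complex Riesz product of Salem and Zygmund [SZ47]. Appendix A.4 adapts block composition from communication complexity [SZ09, She11]. Applying BP on top of leaf counts, which underlies our upper bound, goes back to [MNS16, MMS20].

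## 3 Decoy distributions for hierarchical models

### 3.1 The model and its surveys

Two infinite $m$-ary trees, $m\ge2$, share a root $o$. Each vertex $v$ has a state $\sigma_v\in[S]$, and the root has a law $\pi$ with full support. Given the state $a$ of a vertex, its children are independent, and the child of rank $\iota$ has law $\psi_\iota(a,\cdot)$. The observations $X,Y\in[S]^d$, where $d=m^L$, are the states at level $L$ of the two trees. We write $P$ for their joint law.

**Assumption 1 (Self-similar JGHM).** The kernels $\psi_1,\dots,\psi_m$ may differ between the two trees, but they do not depend on the level. Their entries are at least $\beta>0$.

This is the factorized, bounded JGHM of [OLCM25] with level-independent kernels. The assumption holds throughout. The model parameters are fixed as $L\to\infty$, and constants may depend on them.

For a vertex $v$, let $\Psi_v$ be the product of the kernels on the path from $o$ to $v$. The *Kesten–Stigum parameter* of a tree is
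$$\kappa=\lim_{r\to\infty}\Big(\sum_{v\text{ at level }r}\max_{a,a'}\|\Psi_v(a,\cdot)-\Psi_v(a',\cdot)\|_1^2\Big)^{1/r}.$$
The limit exists by submultiplicativity. If all the kernels coincide and have second eigenvalue $\lambda_2$, then $\kappa=m|\lambda_2|^2$.

**Definition 1 (Survey information).** The *survey* $Z^t$ of a tree reveals the state of each non-root vertex independently with probability $t$. A rate is *admissible* if $t\in(0,1)$, or if $t=0$ and $\kappa<1$. With infima over admissible rates, define
$$I_\infty=\lim_{L}I(X;Y),\qquad J=\inf_{t,t'}I(Z_X^t;Z_Y^{t'}),\qquad J_X=\inf_t\lim_L I(Z^t_X;Y).$$

The limits exist by data processing. In terms of BP, $I_\infty$ comes from the fixed point reached from perfectly observed leaves. The quantity $J$ comes from the fixed point reached with vanishing side information. If the tree of $X$ has $\kappa<1$, then $J=J_X=0$.

### 3.2 Shallow functions

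A function on $[S]^d$ has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates each. A *linear statistic* has the form $\Lambda(x)=\sum_i\lambda_i(x_i)$. A *product function* has the form $F(x)=\prod_i\varphi_i(x_i)$, with complex $\varphi_i$ and $|\varphi_i|\le1$. Let $\|f\|_\otimes$ be the least value of $\sum_k|c_k|$ over representations $f=\sum_kc_kF_k$ by product functions. This norm is submultiplicative.

**Definition 2 (Shallow function).** A real function $f$ is *$R$-shallow* if $f=f_1+f_2+f_3$, where $\deg f_1\le R^4$, $\|f_2\|_\otimes\le e^{R^4}$ and $\|f_3\|_\infty\le e^{-R}$.

**Lemma 1 (Examples).** *Fix $C$, let $d$ be large, and let $R\ge\log d$. Any real sum of at most $e^{CR}$ terms of the following kinds is $R$-shallow, even with $\|f_3\|_\infty\le e^{-2R}$.*

*(a) $F\cdot\Phi(\Lambda_1,\dots,\Lambda_k)$, where $F$ is a product function, $k\le R$, the linear statistics have coefficients at most $e^{CR}$, and $\Phi$ is $e^{CR}$-bounded and $e^{CR}$-Lipschitz.*

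*(b) $\Phi(g_1,\dots,g_k)$, where $\Phi$ is a fixed function analytic near a fixed cube, $(g_1,\dots,g_k)$ takes values in that cube, and each $g_i$ is a sum of at most $e^{CR}$ terms of kind (a).*

The proof is in Appendix B.1. Kind (a) covers two-layer networks with Lipschitz activations whose width and weights are at most $e^R$. Kind (b) covers the log-softmax of such networks when the logits are bounded.

Kind (a) also covers one softmax attention head with arbitrary logits, followed by an $e^R$-Lipschitz and $e^R$-bounded readout. Here the values must have dimension at most $R-1$ and size at most $e^R$. To see this, split according to the query token and the position and value of the first key with the largest logit. Each resulting event has a product function as its indicator. On that event, divide all attention weights by the largest one. The output becomes a vector of linear statistics divided by a linear statistic that is at least $1$.

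### 3.3 The decoy theorem

Let $\mu_a$ be the law of $X$ given $\sigma_o=a$, and let $\bar\mu=\sum_a\pi_a\mu_a$.

**Theorem 1 (Decoy).** *For almost every $t\in(0,1)$, and for $t=0$ if $\kappa<1$, there is $c>0$ such that the following holds for all large $L$. From $(\sigma_o,Z^t)$ and fresh randomness, one can generate $X'\in[S]^d$ whose laws $\mu'_a$ given $\sigma_o=a$ satisfy:*

*(a) $\sum_a\pi_a\mu_a'=\bar\mu$.*

*(b) $\mu_a'(f)=\mu_a(f)$ whenever $\deg f\le d^c$. Moreover, $|\mu'_a(f)-\mu_a(f)|\le3e^{-R}$ whenever $f$ is $R$-shallow and $1\le R\le d^c$.*

*(c) $I(\sigma_o;X'\mid Z^t)\le d^{-c}$. If $t=0$, then also $|\mu'_a/\bar\mu-1|\le d^{-c}$ everywhere.*

Construct $Y'$ in the same way from the other tree. The pairs $(X',Y)$ and $(X',Y')$ are the decoys. They have the marginals of $P$. By (c), the chain rule and conditional independence given the root,
$$I(X';Y)\le I(Z^t_X;Y)+d^{-c},\qquad I(X';Y')\le I(Z^t_X;Z_Y^{t'})+2d^{-c}.\tag{1}$$

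**Proof strategy of Theorem 1.** At almost every rate, the survey leaves little correlation between the root and distant vertices. Given the survey, we seek a uniformly small density with the same low-degree moments as the effect of the root. Over a block of levels, the linear part of this effect is small in $L^2$. A Riesz product makes it small in $L^\infty$ without changing the relevant moments. The nonlinear part is controlled by the same problem at half the degree. We apply this construction to the top of the tree. The remaining levels turn each product function into a low-degree polynomial, up to an exponentially small error. Appendix A gives the details.

**Remark 1.** Below the threshold, Theorem 1 gives $|\mathbb E[f\mid\sigma_o]-\mathbb Ef|\le d^{-c}\,\mathbb E|f-\mathbb Ef|$ for $\deg f\le d^c$. For positive kernels, this strengthens the theorem of [HM25] from $L^2$ to $L^1$.

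## 4 Consequences for multimodal learning

In Sections 4.1 and 4.2, $X$ is the generated modality and $Y$ is the prompt.

### 4.1 Prompt neglect in CDMs and VLMs

**The generators.** Let $e=\mathsf E(y)$ be an embedding with $\|e\|_2\le1$. As in [OLCM25], a CDM trains a denoiser $\mathsf M_t$ on the loss
$$\mathbb E_g\|x-\mathsf M_t(tx+\sqrt t\,g,e)\|_2^2,\qquad g\sim\mathcal N(0,\mathbf I_d).$$
It samples by solving $dz_t=\mathsf M_t(z_t,e)\,dt+dB_t$ on $[0,T]$, starting from $z_0=0$. A VLM trains the logits of each token on the cross-entropy loss and samples sequentially.

**The architecture.** For each time or position, the denoiser or logit vector has the form
$$A\,\phi(Wu+Ue+b).$$
Here $u$ is the noisy image or the one-hot prefix, and $\phi$ is a $1$-Lipschitz activation with $\phi(0)=0$. The width, $T$, $\|A\|_{\rm op}$, $\|W\|_{\rm op}$ and $\|U\|_F+\|b\|_2$ are all at most $e^R$. VLM logits are constrained to a fixed interval for all inputs and all $\|e\|_2\le1$.

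**The estimator.** Each network minimizes its population loss plus $\lambda\|U\|_F^2$, where $\lambda\ge e^{-R}$. The minimizers are chosen measurably in $t$.

**Theorem 2 (Prompt neglect).** *Suppose the tree of $X$ has $\kappa<1$. There are $c>0$ and, for all large $L$, a law $\widetilde P$ with the marginals of $P$ and $|\widetilde P/P-1|\le d^{-c}$ everywhere, such that:*

*(a) The embedding $\mathsf E(y)=\mathbb P(\sigma_o=\cdot\mid Y=y)$ is exactly sufficient under $\widetilde P$.*

*(b) If $1\le R\le d^c$ and $\ell(\cdot,y)$ is $R$-shallow for every $y$, then $|\mathbb E_{\widetilde P}\ell-\mathbb E_{P_X\otimes P_Y}\ell|\le3e^{-R}$.*

*(c) Let $\log d\le R\le d^c/10$, and train a CDM or VLM as above on $\widetilde P$, with any encoder. Then there is a law $q_0$ such that the sampling laws $q(\cdot\mid y)$ satisfy*
$$\max_y\ \mathsf D_{\rm KL}\big(q(\cdot\mid y)\,\|\,q_0\big)\le e^{-R}.$$

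The proof is in Appendix B.2. Briefly, shallow models have almost the same loss on $\widetilde P$ as on shuffled pairs. Any weight decay then removes the weights that read the prompt.

The mutual information of $\widetilde P$ tends to $I_\infty$, which can be positive (Example 1). The generator therefore discards information that is present in its input. Moreover, $o(d^{2c})$ samples cannot distinguish $\widetilde P$ from $P$.

**Remark 2 (Joint training).** The proof shows that a constant encoder attains the optimal objective of each network up to $3e^{-10R}$. Joint training with a shallow generator thus gives almost no incentive to learn a sufficient encoder, however deep the encoder is. In contrast, near-minimizers of the CLIP loss with bounded scores are near-sufficient [OLCM25, Section 3.1].

### 4.2 Alignment error at every noise level

We now return to the unperturbed law $P$ and allow any $\kappa$. Let $\omega=X$ for a VLM. For a CDM, let $\omega=(tX+B_t)_{t\le T}$, where $T\ge\log^2d$, and assume that the drift is uniformly Lipschitz with linear growth. A generator gives $\omega$ a positive density $q(\omega\mid y)$ with respect to counting or Wiener measure. Its loss is
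$$\ell(x,y)=\mathbb E[-\log q(\omega\mid y)\mid X=x].$$
For a CDM, Girsanov's theorem identifies $\ell$ with half the integrated denoising loss, minus $T\|x\|_2^2/2$.

Put $\bar q(\omega)=\sum_yP_Y(y)q(\omega\mid y)$ and $q(y\mid\omega)=P_Y(y)q(\omega\mid y)/\bar q(\omega)$. The chain rule splits the error of the generator into a unimodal part and an *alignment error*:
$$\mathbb E_Y\mathsf D_{\rm KL}\big(P_{\omega\mid Y}\|q_{\omega\mid Y}\big)=\mathsf D_{\rm KL}(P_\omega\|\bar q)+\underbrace{\mathbb E_\omega\mathsf D_{\rm KL}\big(P_{Y\mid\omega}\|q_{Y\mid\omega}\big)}_{{\rm Align}(q)}.$$

**Theorem 3 (Alignment error).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $L$ and $\log d\le R\le d^c$. If $\ell(\cdot,y)$ is $R$-shallow for every $y$, then*
$${\rm Align}(q)\ge I_\infty-J_X-\varepsilon .$$

The proof is in Appendix B.3. The theorem covers the generators of Section 4.1 and places no restriction on how the prompt is processed. When $\kappa<1$, it says that their alignment error is asymptotically no smaller than that of a generator that ignores the prompt.

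### 4.3 Sufficiency of shallow CLIP encoders

The sufficiency measure of a score $\mathsf S$, defined in [OLCM25], is its CLIP excess risk in the large-batch limit. It equals ${\rm Suff}(\mathsf S)=2I(X;Y)-{\rm Gain}(\mathsf S)$, where
$${\rm Gain}(\mathsf S)=2\,\mathbb E_P\mathsf S-\mathbb E_{x\sim P_X}\log\mathbb E_{y\sim P_Y}e^{\mathsf S(x,y)}-\mathbb E_{y\sim P_Y}\log\mathbb E_{x\sim P_X}e^{\mathsf S(x,y)}.$$

Call stochastic matrices $M_1,\dots,M_m$ *non-degenerate* if either of the following holds:

- They are all permutation matrices.
- They are invertible, and for no nontrivial partition of $[S]$ do they all preserve the space of functions constant on its blocks.

The second condition holds for almost all stochastic matrices.

**Theorem 4 (Exact sufficiency gap).**

*(a) For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $L$ and $\log d\le R\le d^c$. Every score that is $R$-shallow in each argument separately satisfies*
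$${\rm Suff}(\mathsf S)\ge2(I_\infty-J)-\varepsilon.$$

*(b) Suppose each tree has kernels $\psi_\iota=\theta M_\iota+(1-\theta)\mathbf 1\mathbf 1^\top/S$ with non-degenerate $(M_\iota)$. For all but countably many $\theta\in(0,1)$ and every $\varepsilon>0$, there are two-layer ReLU encoders whose inner product satisfies, for large $L$,*
$${\rm Suff}(\mathsf S)\le2(I_\infty-J)+\varepsilon.$$
*Their width and output dimension do not depend on $d$, and their weights are $O(d)$.*

The two parts are proved in Appendices B.3 and C. Part (a) requires no bound on the score beyond shallowness. Together, the two parts show that increasing the width from a large constant to $\exp(d^{o(1)})$ brings an arbitrarily small gain. They also show that no decoy can have asymptotically less information than $J$ in the setting of (b).

**Example 1 (Potts kernels).** Take $M_\iota=\mathbf I$ and a uniform root, so that $\kappa=m\theta^2$.

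For $S\ge5$ and every $m\ge2$, the root is reconstructible on an interval of $\theta$ just below $m^{-1/2}$ [Sly11]. By symmetry, the root estimates from the two trees are then correlated, so $I_\infty>0=J$. Shallow encoders gain nothing, while the transformers of [OLCM25] are asymptotically sufficient.

On the other hand, the leaves asymptotically add no information about the root to a survey of any positive rate in two cases. The first is $S=2$ [YP22]. The second is $m\theta^2>1+C\max\{\theta,1/S\}\log S$, for an absolute constant $C$ [GP23, Theorem 1]. In these cases $J=I_\infty$, and constant width suffices for all but countably many $\theta$.

## 5 Conclusion

A sufficient embedding does not guarantee that a generator will follow its prompt. On hierarchical data, shallow models see the same losses as on a decoy that retains only the survey information. This yields prompt neglect below the Kesten–Stigum threshold and, generically, the exact sufficiency gap of shallow encoders.

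Several questions remain open. Theorem 2 concerns a slightly reweighted law, and on $P$ itself we prove only the alignment bound. The exponents $c$ are not optimized. We also make no claim about deeper networks with unrestricted weights, where lower bounds meet open problems in circuit complexity.

# Appendix

## A Proof of Theorem 1

### A.1 Notation and preliminary estimates

Fix one tree and write $Z=Z^t$. Until the last step of the proof, the root is taken to be uniform. Let $V_r$ denote level $r$, and let $Z_v$ be the survey restricted to the strict descendants of $v$. Let $\zeta_a$ be the law of $Z$ given $\sigma_o=a$, and let $\zeta=S^{-1}\sum_a\zeta_a$. By self-similarity, $Z_v$ has law $\zeta_a$ given $\sigma_v=a$.

For a height $h\ge1$, let $K_a$ be the law of level $h$ given $\sigma_o=a$ and $Z$. Put
$$\bar K=S^{-1}\sum_aK_a,\qquad\Delta_a=K_a-\bar K.$$
Changing the root changes the probability of each assignment to its children by a factor of at most $\beta^{-m}$. Hence, with $\Gamma=\beta^{-2m}$,
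$$\zeta_a\le\Gamma\zeta_b,\qquad K_a\le\Gamma K_b,\qquad\mathbb P(\sigma_o=a\mid Z)\ge1/(S\Gamma).\tag{2}$$
Define
$$\delta_v=\max_{a,a'}\big\|\mathbb P(\sigma_v=\cdot\mid\sigma_o=a,Z)-\mathbb P(\sigma_v=\cdot\mid\sigma_o=a',Z)\big\|_1,\qquad\chi_r=\sum_{v\in V_r}\mathbb E\delta_v^2.$$

**Lemma 2 (Stability).** *We have $\chi_r\to0$ for almost every $t\in(0,1)$, and for $t=0$ if $\kappa<1$.*

*Proof.* The case $t=0$ follows from the definition of $\kappa$. The function $\mathcal I(t)=I(\sigma_o;Z^t)$ is nondecreasing and bounded, so it has a finite derivative almost everywhere. Fix such a $t$ and a finite set $B$ of non-root vertices.

Let $\mathcal I_B(s)$ be the information when vertices in $B$ are revealed at rate $s$ and all others at rate $t$. This is a polynomial in $s$, with $\mathcal I_B(t)=\mathcal I(t)$ and $\mathcal I_B(s)\le\mathcal I(s)$ for $s>t$. Differentiating one vertex at a time gives
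$$\mathcal I'(t)\ge\mathcal I_B'(t)=\frac1{1-t}\sum_{v\in B}I(\sigma_o;\sigma_v\mid Z).$$
By Pinsker's inequality and (2), $I(\sigma_o;\sigma_v\mid Z)\ge\mathbb E\delta_v^2/(8S\Gamma)$. Since $B$ is arbitrary, $\sum_r\chi_r<\infty$. ∎

**Lemma 3 (Decoupling).** *For $\varphi\ge0$ and distinct $u,v\in V_r$,*
$$\mathbb E\varphi(Z_v)\le S\,\mathbb E\varphi(Z),\qquad\mathbb E[\varphi(Z_u)\varphi(Z_v)]\le S^2(\mathbb E\varphi(Z))^2,$$
$$\mathbb E[\delta_v^2\varphi(Z_v)]\le16S\Gamma^4\,\mathbb E\delta_v^2\;\mathbb E\varphi(Z).$$

*Proof.* Given the rest of the survey, the law of $Z_v$ is a mixture of the $\zeta_b$, and so is at most $S\zeta$. This proves the first two bounds.

Define $\delta_v'$ like $\delta_v$, but without conditioning on $Z_v$. Adding $Z_v$ multiplies the conditional law of $\sigma_v$ by the weights $(d\zeta_b/d\zeta)(Z_v)$ and renormalizes. These weights have ratios at most $\Gamma$, so the map and its inverse are $2\Gamma$-Lipschitz in $\ell_1$. Thus $\delta_v\le2\Gamma\delta_v'$ and $\delta'_v\le2\Gamma\delta_v$. Since $\delta'_v$ depends only on the rest of the survey, the third bound follows. ∎

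From now on, fix $t$ as in Lemma 2, and let $\|\cdot\|_2$ denote the $L^2$ norm over $Z$. By Lemmas 2 and 3, we can fix $r$ such that, for every $\varphi$,
$$\Big\|\Big(\sum_{v\in V_r}\delta_v^2\varphi(Z_v)^2\Big)^{1/2}\Big\|_2\le\frac{\|\varphi(Z)\|_2}{16\Gamma}.\tag{3}$$
The symbol $C_r\ge1$ denotes constants that depend only on $r,m,S,\beta$.

**The expansion over one block.** A superscript $v\in V_r$ marks an object computed at height $h$ in the subtree of $v$, from the survey $Z_v$. Let $p_a$ be the law of $\sigma=(\sigma_v)_{v\in V_r}$ given $\sigma_o=a$ and $Z$, and let $\bar p=S^{-1}\sum_ap_a$. At height $h+r$, the Markov property gives $K_a=\sum_\sigma p_a(\sigma)\bigotimes_vK^v_{\sigma_v}$. Therefore
$$\Delta_a=\sum_{\emptyset\ne B\subseteq V_r}\ \sum_\sigma(p_a-\bar p)(\sigma)\bigotimes_{v\in B}\Delta^v_{\sigma_v}\otimes\bigotimes_{v\notin B}\bar K^v.\tag{4}$$
The term with $B=\{v\}$ is $\big(\sum_bp_{a,v}(b)\Delta^v_b\big)\otimes\bar K^{-v}$. Here $\bar K^{-v}=\bigotimes_{u\ne v}\bar K^u$, and $p_{a,v}$ is the marginal of $p_a-\bar p$ at $v$. Note that $\|p_{a,v}\|_1\le\delta_v$.

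### A.2 Matching moments with a uniformly small density

For a signed measure $G$ on level $h$, let $\|G\|$ be the least $\rho$ such that $|G|\le\rho\bar K$. Say that $G$ *kills degree $D$* if $G(f)=0$ whenever $\deg f\le D$. Define
$$\rho_{j,h}(Z)=\max_a\min\big\{\|G\|:\ \Delta_a-G\text{ kills degree }2^j-1\big\}.$$
These are finite linear programs, so the minimizers can be chosen measurably. We have $\rho_{0,h}=0$ and $\rho_{j-1,h}\le\rho_{j,h}\le S$.

**Lemma 4.** *There is $C_*\ge2$ such that $\|\rho_{j,1+kr}\|_2\le S\,2^{-k}C_*^{\,j}$ for all $j,k\ge0$.*

*Proof.* Fix $j\ge1$, a height $h$ and a state $a$. Write $\rho_j^v=\rho_{j,h}(Z_v)$, and decompose
$$\Delta_b^v=G_b^v+H_b^v+N_b^v,$$
where $G^v_b$ is a minimizer for $j-1$ and $G^v_b+H^v_b$ is a minimizer for $j$. Then:

- $\|G_b^v\|\le\rho^v_{j-1}$.
- $\|H_b^v\|\le2\rho_j^v$, and $H_b^v$ kills degree $2^{j-1}-1$.
- $\|N_b^v\|\le2S$, and $N_b^v$ kills degree $2^j-1$.

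Call a measure at height $h+r$ *negligible* if it is the sum of a measure that kills degree $2^j-1$ and a measure of norm at most $C_r\sum_v\rho^v_{j-1}$. A tensor product over $V_r$ is negligible in each of the following cases.

1. One factor is some $G_b^v$, and the others have norm at most $4S$. This uses $\bigotimes_v\bar K^v\le\Gamma^{m^r}\bar K$, which follows from (2).
2. One factor is some $N_b^v$.
3. Two factors kill degree $2^{j-1}-1$. Indeed, a set of at most $2^j-1$ leaves meets one of the two subtrees in at most $2^{j-1}-1$ leaves.

**Reduction to the linear part.** Substitute the decomposition into (4). Every term falls under one of the three cases, except those whose only factor other than a $\bar K^v$ is a single $H_b^v$. Hence $\Delta_a$ differs by a negligible measure from
$$\sum_vH_v\otimes\bar K^{-v},\qquad H_v=\sum_bp_{a,v}(b)H_b^v.\tag{5}$$
Here $\|H_v\|\le2\delta_v\rho_j^v\le4S$. By (2), $|H_v|\le2\Gamma\delta_v\rho^v_jK^v_b$ for every $b$.

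**The Riesz product.** Let $\tau=2\Gamma\big(\sum_v\delta_v^2(\rho_j^v)^2\big)^{1/2}$. If $\tau=0$, put $Q=0$. Otherwise define
$$Q=\tau\,{\rm Im}\sum_\sigma\bar p(\sigma)\bigotimes_v\big(K^v_{\sigma_v}+iH_v/\tau\big).$$
For real numbers with $\sum_vs_v^2\le1$, we have $\prod_v|1+is_v|\le\sqrt e$. Therefore $\|Q\|\le\sqrt e\,\tau\le2\tau$.

Now expand the product in $Q$. Terms with an even number of factors $H_v$ are real and disappear. Terms with at least three such factors kill degree $2^j-1$, by case 3. The remaining terms sum to
$$\sum_v\sum_\sigma\bar p(\sigma)\,H_v\otimes\bigotimes_{u\ne v}\big(\bar K^u+\Delta^u_{\sigma_u}\big).$$
By cases 1–3, this differs from (5) by a negligible measure. Thus $\Delta_a-Q$ is negligible, and
$$\rho_{j,h+r}\le4\Gamma\Big(\sum_v\delta_v^2(\rho_j^v)^2\Big)^{1/2}+C_r\sum_v\rho^v_{j-1}.$$

**The recursion.** Take $L^2$ norms and apply (3) and Lemma 3:
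$$\|\rho_{j,h+r}\|_2\le\tfrac14\|\rho_{j,h}\|_2+C_r\|\rho_{j-1,h}\|_2.$$
The lemma follows by induction on $k$, with $C_*=4C_r$. ∎

### A.3 Product functions

At height $h$, let $\nu_h(Z)=\max_a\sup_F|\Delta_a(F)|$, where $F$ ranges over product functions.

**Lemma 5.** *There are $C,c_0>0$ such that $\mathbb E\nu_h\le Ce^{-c_0h}$.*

*Proof.* Regard $F$ as the tuple of its factors $\varphi_i$, and define its energy by
$$\mathcal E=\sum_i\max_{b,b'}|\varphi_i(b)-\varphi_i(b')|^2.$$
For a constant $s$ chosen below, let $w(\mathcal E)=(e^{s\mathcal E}-1)^{1/2}$. Let $\xi_h(Z)$ be the least number such that $|\Delta_a(F)|\le\xi_hw(\mathcal E)$ for all $a$ and $F$. The oscillation of $F$ is at most $(m^h\mathcal E)^{1/2}$, so $\xi_h\le(m^h/s)^{1/2}$.

At height $h+r$, write $F=\prod_{v\in V_r}F_v$, so that $\mathcal E=\sum_v\mathcal E_v$. Then $\sum_vw(\mathcal E_v)^2\le w(\mathcal E)^2$, and $w(\mathcal E_u)w(\mathcal E_v)\le w(\mathcal E)$ for $u\ne v$. Also $|\bar K^v(F_v)|\le1$ and $|\Delta_b^v(F_v)|\le2$. Apply (4), with Cauchy–Schwarz on the terms with $|B|=1$:
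$$\xi_{h+r}\le\Big(\sum_v\delta_v^2(\xi_h^v)^2\Big)^{1/2}+C_r\sum_{u\ne v}\xi_h^u\xi_h^v.$$
By (3) and Lemma 3, $\|\xi_{h+r}\|_2\le\frac14\|\xi_h\|_2+C_r\|\xi_h\|_2^2$. Choose $s$ so that $C_r(m^r/s)^{1/2}\le1/4$. Starting from the heights $1,\dots,r$, we obtain $\|\xi_h\|_2\le2^{-\lfloor(h-1)/r\rfloor}$.

It remains to handle large energies. At surveyed leaves, we may replace $\varphi_i$ by a constant without changing $\Delta_a(F)$. Given $Z$ and the levels above them, the other leaves are independent, and each takes every value with probability at least $\beta/\Gamma$. Under this conditional law,
$$|\mathbb E\varphi_i|^2\le1-(\beta/\Gamma)^2\max_{b,b'}|\varphi_i(b)-\varphi_i(b')|^2.$$
Hence $|K_a(F)|\le e^{-c'\mathcal E}$, with $c'=\beta^2/(2\Gamma^2)$. With $\gamma=c'/(c'+s/2)$, we get
$$|\Delta_a(F)|\le\min\{\xi_he^{s\mathcal E/2},\,2e^{-c'\mathcal E}\}\le2\xi_h^\gamma.$$
Thus $\mathbb E\nu_h\le2\|\xi_h\|_2^\gamma$. ∎

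### A.4 Construction of the decoy

For a small constant $c_1>0$, set
$$k=\lfloor c_1L\rfloor,\quad l=1+kr,\quad n=m^l,\quad j=\Big\lfloor\frac k{2\log_2C_*}\Big\rfloor,\quad D=2^j-1.$$
Call $Z$ *good* if $\rho_{j,l}(Z)\le2^{-k/4}$ and $\nu_{L-l}(Z_v)\le1/(4n)$ for all $v\in V_l$. By Lemmas 3–5 and Markov's inequality,
$$\mathbb P(Z\text{ is not good})\le S^22^{-k/2}+4SCn^2e^{-c_0(L-l)}.$$
If $c_1$ is small enough, there is $c_2>0$ such that, for large $L$, this probability is at most $d^{-c_2}$ and $D\ge d^{c_2}$.

**Passing from level $l$ to level $L$.** Suppose $Z$ is good. At level $l$, write $\Delta_a=G_a+N_a$, where $\|G_a\|\le2^{-k/4}$ and $N_a$ kills degree $D$. Then $\|N_a\|_1\le3$. Push these measures through the kernel $\sigma\mapsto\bigotimes_{v\in V_l}K^v_{\sigma_v}$, where the $K^v_b$ are taken at height $L-l$. At level $L$, this gives
$$\Delta_a=\widehat G_a+\widehat N_a,\qquad\|\widehat G_a\|\le2^{-k/4}.$$
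Averaging a function under this kernel does not increase its degree, so $\widehat N_a$ kills degree $D$.

A product function $F$ averages to $\prod_{v\in V_l}\big(\bar K^v(F_v)+\Delta^v_{\sigma_v}(F_v)\big)$. In its expansion, the terms with at most $D$ factors $\Delta^v$ are killed by $N_a$. The absolute values of the others sum to at most $\sum_{i>D}n^i(4n)^{-i}=4^{-D}/3$. Therefore
$$|\widehat N_a(F)|\le4^{-D}.\tag{6}$$
When $Z$ is not good, set $\widehat N_a=0$.

**The decoy.** Now give the root its true law $\pi$. This leaves each $K_a$ unchanged and increases probabilities by a factor of at most $S$. Let $\pi^Z_b=\mathbb P(\sigma_o=b\mid Z)$ and $K^\pi=\sum_b\pi_b^ZK_b$. Given $\sigma_o=a$ and $Z$, draw $X'$ from
$$K_a'=K_a-\widehat N_a+\sum_b\pi_b^Z\widehat N_b.$$
This measure has total mass one, because each $\widehat N_b$ kills constants. For good $Z$, it equals $K^\pi+\widehat G_a-\sum_b\pi_b^Z\widehat G_b$. By (2),
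$$|K_a'-K^\pi|\le2\Gamma\,2^{-k/4}K^\pi.\tag{7}$$
So $K'_a$ is a probability distribution for large $L$.

Part (a) holds because $\sum_a\pi_a^ZK_a'=K^\pi$.

For part (b), the measure $\mu_a-\mu'_a$ is an average of the measures $\widehat N_a-\sum_b\pi_b^Z\widehat N_b$. It therefore kills degree $D$. If $f$ is $R$-shallow with $R\le d^{c_2/5}$, then (6) gives, for large $L$,
$$|\mu_a(f)-\mu_a'(f)|\le2\cdot4^{-D}e^{R^4}+2e^{-R}\le3e^{-R}.$$

For part (c), bounding KL divergence by $\chi^2$ divergence in (7) gives
$$I(\sigma_o;X'\mid Z)\le4\Gamma^22^{-k/2}+Sd^{-c_2}\log S.$$
If $t=0$, the survey is deterministic and hence good, so (7) is the claimed pointwise bound. Taking $c$ small enough completes the proof. ∎

## B Proofs of Lemma 1 and the lower bounds

### B.1 Proof of Lemma 1

Fix a large constant $C'$. In kind (a), the vector of statistics lies in a cube of side $e^{O(R)}$. Extend $\Phi$ periodically from this cube by reflection. Convolving with a product Fejér kernel of order $e^{O(R)}$ changes it by at most $e^{-C'R}$. The result has $e^{O(R^2)}$ Fourier terms, each with coefficient at most $e^{CR}$. Each exponential $\exp(i\sum_j\omega_j\Lambda_j)$ is a product function, so the approximation has norm $\|\cdot\|_\otimes\le e^{O(R^2)}$.

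In kind (b), the tensor Chebyshev series of $\Phi$ converges geometrically on a slightly larger cube. So $\Phi$ is within $e^{-C'R}$ of a polynomial of degree $O(R)$ whose coefficients have absolute sum $e^{O(R)}$. Substitute the real parts of the approximations of the $g_i$. By submultiplicativity, the result has norm $e^{O(R^3)}$.

Summing at most $e^{CR}$ terms gives norm at most $e^{R^4}$ and error at most $e^{-2R}$, once $C'$ and then $d$ are large. ∎

### B.2 Proof of Theorem 2

Apply Theorem 1 with $t=0$, and define
$$\widetilde\mu_a=\mu_a+\bar\mu-\mu'_a,\qquad\widetilde P(x,y)=\sum_a\pi_a\,\widetilde\mu_a(x)\,\mathbb P(Y=y\mid\sigma_o=a).$$
Since $\bar\mu\le\Gamma\mu_a$, we have $|\widetilde\mu_a/\mu_a-1|\le\Gamma d^{-c}$. The factor $\Gamma$ is absorbed by decreasing $c$. By Theorem 1(a), the marginals are unchanged.

Under $\widetilde P$, the conditional law of $X$ is $\sum_a\mathbb P(\sigma_o=a\mid Y)\,\widetilde\mu_a$, which proves (a). Part (b) follows from Theorem 1(b), because $\widetilde\mu_a-\bar\mu=\mu_a-\mu'_a$.

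**The losses are shallow.** Fix $y$ and one of the networks. The VLM loss is the log-sum-exp of the logits minus the logit of the observed token. These are of kinds (b) and (a) in Lemma 1.

For the CDM loss, first fix $g$ with $\|g\|_2\le e^{2R}$. Expanding the square gives $e^{O(R)}$ terms, each a function of at most two linear statistics. On the relevant range, each is $e^{O(R)}$-bounded and $e^{O(R)}$-Lipschitz. Averaging over such $g$ preserves the bounds of Lemma 1, and the remaining $g$ contribute at most $\exp(-e^R)$. Thus both losses are $10R$-shallow. The same argument applies after summing over positions or integrating over $t\le T$.

**The prompt weights vanish.** Let $(A,W,U,b)$ be a minimizer, with loss $\ell$. By (b), there is $y_0$ such that
$$\mathbb E_{P_X}\ell(X,y_0)\le\mathbb E_{\widetilde P}\ell+3e^{-10R}.$$
The parameter $(A,W,0,b+U\mathsf E(y_0))$ is feasible, and its objective is the left-hand side. Optimality gives $\lambda\|U\|_F^2\le3e^{-10R}$, and so $\|U\|_F^2\le3e^{-9R}$.

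Setting $U=0$ in the minimizer therefore changes its output by at most $\sqrt3\,e^{-7R/2}$ in Euclidean norm, on every input. Let $q_0$ be the sampling law after making this change in every network. For a CDM, Girsanov's theorem bounds the divergence by $\frac32Te^{-7R}$. For a VLM, each log-probability changes by at most twice the change in the logits, which gives the bound $2\sqrt3\,d\,e^{-7R/2}$. Both are at most $e^{-R}$ for large $d$. ∎

### B.3 Proofs of Theorems 3 and 4(a)

Survey information is monotone in the rate. The infima in Definition 1 can therefore be approached along rates to which Theorem 1 applies. By (1), we may arrange, for large $L$, that $I(X';Y)\le J_X+\varepsilon/4$ and $I(X';Y')\le J+\varepsilon/4$.

**Theorem 3.** Put $\mathcal V=\mathbb E\log[q(\omega\mid Y)/\bar q(\omega)]$, so that ${\rm Align}(q)=I(\omega;Y)-\mathcal V$. Let $\mathcal V'$ be the same expectation under the decoy $(X',Y)$. The alignment error under the decoy is nonnegative, so $\mathcal V'\le I(X';Y)$.

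The law of $\omega$ is the same in both models. Hence
$$\mathcal V-\mathcal V'=\mathbb E\ell(X',Y)-\mathbb E\ell(X,Y)\le3e^{-R}.$$
Finally, $I(\omega;Y)\ge I_\infty-H(X\mid\omega)$. For a VLM, this entropy is zero. For a CDM, rounding $\omega_T/T$ recovers $X$ except with probability at most $2de^{-T/8}$, so the entropy tends to zero by Fano's inequality. ∎

**Theorem 4(a).** The last two terms of ${\rm Gain}(\mathsf S)$ depend only on the marginals. Replacing first $X$ by $X'$ and then $Y$ by $Y'$ changes $\mathbb E\mathsf S$ by at most $6e^{-R}$. Under the decoy, the sufficiency measure is nonnegative, since it is a sum of KL divergences. Therefore
$${\rm Gain}(\mathsf S)\le2I(X';Y')+12e^{-R}\le2J+\varepsilon.$$
Since $I(X;Y)\ge I_\infty$, the claim follows. ∎

## C Proof of Theorem 4(b)

For one tree, consider all $L^2$ limits, as $L\to\infty$, of linear statistics of level $L$. Let $w=(w_1,w_2,\dots)$ be a dense sequence of such limits, and let $\mathsf C$ be the channel from $\sigma_o$ to $w$. The copies of $w$ in the subtrees of the children of $o$ are functions of $w$. Define $\mathcal J(\theta)=I(w_X;w_Y)$, and write $J(\theta)$ for the survey information. We will prove
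$$J(\theta')\le\mathcal J(\theta)\le J(\theta)\qquad\text{for all }\theta'<\theta,\tag{8}$$
and show that encoders of constant width attain gain $2\mathcal J(\theta)-\varepsilon$. By (8), $J$ is nondecreasing and equals $\mathcal J$ at each of its continuity points. A monotone function has countably many discontinuities, so the theorem follows.

**Step 1: constant width attains $\mathcal J$.** Finitely many coordinates of $w_X$ and $w_Y$ carry all but an arbitrarily small part of $\mathcal J$. Their log density ratio is bounded by $\log\Gamma$, and its gain is twice their mutual information. The joint law of the non-root states is equivalent to the product of its two marginals. Hence the gain is continuous under bounded convergence in probability. We make four successive approximations in this sense.

1. Replace the log density ratio by a continuous function with compact support.
2. Replace that function by a trigonometric polynomial of large period. This is a finite sum $\sum_if_i(\langle a_i,w_X\rangle)\,g_i(\langle b_i,w_Y\rangle)$ of products of sinusoids.
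3. Replace each sinusoid by a bounded piecewise linear function with finitely many pieces.
4. Replace each coordinate of $w_X$ and $w_Y$ by its linear statistic at level $L$.

The result is an inner product of two-layer ReLU networks on one-hot inputs, with width independent of $L$. The linear statistics are bounded in $L^2$. Given their parents, the leaves are independent with probabilities at least $\beta$, so each $\lambda_i$ has oscillation $O(1)$. The weights and biases can thus be taken to be $O(d)$. Theorem 4(a) now gives $\mathcal J(\theta)\le J(\theta)$.

We have $\kappa(\theta')=(\theta'/\theta)^2\kappa(\theta)$. If either tree has $\kappa(\theta)\le1$, then $J(\theta')=0$ and (8) holds. From now on, assume $\kappa(\theta)>1$ for both trees.

**Step 2: the channel $\mathsf C$ has full rank.** Let $\mathcal U\subseteq\mathbb R^S$ be the space of functions $a\mapsto\mathbb E[\varphi(w)\mid\sigma_o=a]$. We first use the Kesten–Stigum martingale to find a nonconstant element of $\mathcal U$.

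Let the kernels act on $\mathbb R^S$ modulo constants, identified with the zero-sum vectors. The map $\Sigma\mapsto\sum_\iota\psi_\iota\Sigma\psi_\iota^*$ preserves the positive semidefinite cone and has spectral radius $\kappa$. By the Perron–Frobenius theorem for cones, it has a nonzero eigenvector $\Sigma\succeq0$ with eigenvalue $\kappa$.

For a vector $\eta$ and a vertex $v\in V_h$, put $c_v=\kappa^{-h}\Sigma\Psi_v^*\eta$. Writing $v\iota$ for the children of $v$, we have
$$\sum_\iota\psi_\iota c_{v\iota}=c_v,\qquad\sum_{v\in V_h}\|c_v\|_2^2\le\kappa^{-h}\|\Sigma\|_{\rm op}\langle\eta,\Sigma\eta\rangle.$$
Up to deterministic constants, $\sum_{v\in V_h}c_v(\sigma_v)$ is therefore an $L^2$-bounded martingale. Its limit shows that $\Sigma\eta\in\mathcal U$.

For permutation matrices, we may take $\Sigma=\mathbf I$, and so $\mathcal U=\mathbb R^S$. In the other non-degenerate case, conditional independence of the children shows that $\prod_\iota\psi_\iota u_\iota\in\mathcal U$ whenever all $u_\iota\in\mathcal U$. Since $\mathbf 1\in\mathcal U$ and the kernels are invertible, $\psi_\iota\mathcal U=\mathcal U$. Since $m\ge2$, the space $\mathcal U$ is then closed under products. It thus consists of the functions constant on the blocks of a partition, and every $M_\iota$ preserves it. Non-degeneracy forces $\mathcal U=\mathbb R^S$. In both cases, the rows of $\mathsf C$ are linearly independent.

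**Step 3: extra noise pays for the survey.** For two channels, write $\mathsf A\preceq\mathsf B$ if
$$\mathsf D_{\rm KL}(p\mathsf A\|p'\mathsf A)\le\mathsf D_{\rm KL}(p\mathsf B\|p'\mathsf B)\qquad\text{for all input laws }p,p'.$$
This is the less-noisy order. It is preserved under tensor products [PW17]. It also implies that $\mathsf A$ carries no more information than $\mathsf B$ about any variable jointly distributed with the input.

Let $\theta'=(1-\delta)\theta$, so that the noisier kernels are $\psi'=(1-\delta)\psi+\delta\mathbf 1\mathbf 1^\top/S$. Let $\mathsf A_k$ be the channel from the root to the rate-$t$ survey of the first $k$ levels of the noisier tree. We claim that $\mathsf A_k\preceq\mathsf C$ for all $k$, provided $t$ is small. This is clear for $k=0$.

By full rank, the bound $\psi\ge\beta$ and Pinsker's inequality, there is $C$ such that
$$\mathsf D_{\rm KL}(p\psi\|p'\psi)\le C\,\mathsf D_{\rm KL}(p\psi\mathsf C\|p'\psi\mathsf C)$$
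for all $p,p'$ and every kernel $\psi$ of the tree. Assume $\mathsf A_k\preceq\mathsf C$. The survey of one child and the $k$ levels below it has divergence
$$t\,\mathsf D_{\rm KL}(p\psi'\|p'\psi')+(1-t)\,\mathsf D_{\rm KL}(p\psi'\mathsf A_k\|p'\psi'\mathsf A_k).$$
By the induction hypothesis and joint convexity of KL divergence, this is at most
$$(tC+1-\delta)\,\mathsf D_{\rm KL}(p\psi\mathsf C\|p'\psi\mathsf C).$$
For $t\le\delta/C$, the channel of each child is thus dominated by $\psi_\iota\mathsf C$. By tensorization, $\mathsf A_{k+1}$ is dominated by the channel that outputs the copies of $w$ at all the children. That output is a function of $w$, so $\mathsf A_{k+1}\preceq\mathsf C$.

Apply the claim to each tree in turn and let $k\to\infty$. For small $t$, this gives $I(Z_X^t;Z_Y^t)\le\mathcal J(\theta)$ in the noisier model. Hence $J(\theta')\le\mathcal J(\theta)$, which completes the proof of (8). ∎
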